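# More frequent payments need not help the principal in sequential contracting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the benchmark model of Alonso Alvarez, Bayraktar, Ekren and Huang. A principal pays an agent with utility $\xi^{1/\gamma}$ at deterministic dates, under limited liability and bounded sensitivity. Their simulations suggest that more frequent payments always benefit the principal. We show that this is false: $M$ equally spaced payments are at least as good as $N$ for all parameter values if and only if $N$ divides $M$. Otherwise, for a nearly risk neutral agent and a short horizon, the change can turn a profit into a loss.

The examples come from a closed formula for the short-horizon limit when $1<\gamma<2$. In that limit, the frequency must be multiplied by a factor of exact order $(\gamma-1)^{-1/2}$ to guarantee a gain. For arbitrary fixed parameters we also find the exact asymptotic shortfall of $N$ equally spaced payments. It has a phase transition at $\gamma=2$, and for $\gamma\ge2$ equal spacing is beaten by a vanishing fraction as many well-timed payments.

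## 1 Introduction

An employer who cannot observe effort must decide how much to pay and when. A late payment can be conditioned on more evidence, but it is worth less to an impatient employee. Alonso Alvarez, Bayraktar, Ekren and Huang [ABEH24] study this trade-off for a finite list of payment dates. They characterize the principal's value by a system of HJB equations, and conclude from simulations that she gains from a higher payment frequency, however impatient the agent is. Their experiment compares 5, 10 and 30 equally spaced payments. These calendars are nested, so a weak inequality is automatic. This paper asks how far the conclusion extends.

The continuous-time theory goes back to [HM87], and the use of continuation utility as a state is developed in [San08, CPT18]. A single payment under limited liability is analysed in [BDV26]. In [AEH25] the payment dates are stopping times, so an additional payment only enlarges the principal's options. None of these papers gives a comparison theorem for non-nested calendars.

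Closest to our examples is the work of Hoffmann, Inderst and Opp [HIO21]. For a one-time action with persistent effects, they show that the balance between information and impatience singles out particular payout dates. The same force operates here, with continuing effort and prescribed dates. The timing of an interim review is studied in [CKLT26], and [AMP91] shows that more frequent information can harm incentives. In our comparison, information and actions are held fixed and only the payment dates change.

We make three contributions. Firstly, in Section 3 we compute the principal's value in a short-horizon limit, for $1<\gamma<2$ and any calendar. The proof uses a stochastic multiplier for promised utility, in the spirit of [CWZ09, MZ15].

Secondly, in Sections 4.1 and 4.2 we show that inclusion is the only comparison between calendars that holds for all parameters. We then determine, in the short-horizon limit, how much refinement guarantees a gain. The counterexamples have $\gamma$ close to 1, a short horizon and small stakes. They do not decide whether the value is always monotone in the frequency when $\gamma=2$, the case simulated in [ABEH24].

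Finally, in Section 4.3 we fix arbitrary parameters and prove a sharp lower bound on the shortfall of many equally spaced payments. The matching contract asks for maximal effort until the promised utility is exhausted, as in [PT24]. It holds back a reserve of square-root-logarithmic shape, familiar from finite-horizon dividend problems (see [DE17] and its references). All proofs are in the appendix.

## 2 Set up

Let $B$ be a Brownian motion with augmented filtration $(\mathcal F_t)$. The inputs are a horizon $T>0$, an exponent $\gamma>1$, a discount rate $k\ge0$, a reservation utility $R\ge0$ and a sensitivity bound $K\in(0,\infty)$. We write $p=\gamma/(\gamma-1)$, and $G$ denotes a standard normal variable.

A *calendar* is a set $\mathcal T=\{t_1<\dots<t_N=T\}\subset(0,T]$, and $t_0=0$. A *pattern* is a calendar with horizon 1. A *contract* consists of a number $y\ge R$, a predictable process $Z$ with $|Z|\le K$, and $\mathcal F_{t_i}$-measurable utilities $\eta_i\ge0$, such that

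$$Y_t=y+\int_0^t\Big(kY_s+\tfrac12Z_s^2\Big)ds+\int_0^tZ_s\,dB_s-\sum_{t_i\le t}\eta_i\tag{1}$$

is non-negative and $Y_T=0$. The agent's effort is $Z$ and the $i$-th payment is $\eta_i^\gamma$. The principal's value is

$$V(\mathcal T)=\sup\mathbb E\Big[\int_0^TZ_s\,ds-\sum_i\eta_i^\gamma\Big].$$

This is problem (12) of [ABEH24] with zero initial output. We write $V_N$ for the value of the calendar $\{iT/N:1\le i\le N\}$.

Since $Z$ is bounded, $\sup_tY_t$ has Gaussian tails. Hence the stochastic integrals below are martingales, and

$$e^{-kt}Y_t\le\mathbb E\Big[\sum_{t_i>t}e^{-kt_i}\eta_i\,\Big|\,\mathcal F_t\Big].\tag{2}$$

**Remark 1.** The exponential moment conditions on payments in [ABEH24] do not affect $V$. Given a contract, set $Z=0$ once $Y$ reaches a level $L$, and pay the whole balance at the next date. All payments are then bounded. The loss is at most $(2KT+e^{\gamma kT}L^\gamma)\,\mathbb P(\sup Y\ge L)$, which tends to zero.

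## 3 The principal's problem over a short horizon

For $\kappa>0$ and $\lambda\ge0$, define

$$\nu(t)^2=\frac{1-e^{-2\kappa t}}{2\kappa},\qquad c_p=\frac{\gamma^{1-p}}p,\qquad f_\lambda(t)=c_p\,\mathbb E\big(\lambda e^{-\kappa t}+\nu(t)G\big)_+^p .$$

For a pattern $\mathcal P$, put $F_{\mathcal P}(\lambda)=\sum_{t\in\mathcal P}f_\lambda(t)$.

**Theorem 1.** *Fix $1<\gamma<2$, $K,\kappa,r>0$ and a pattern $\mathcal P$. Let $k=\kappa/T$ and $R=rT^{(p-1)/2}$. Then*

$$\lim_{T\to0}T^{-p/2}\,V(T\mathcal P)=v(\mathcal P):=\min_{\lambda\ge0}\big\{F_{\mathcal P}(\lambda)-\lambda r\big\}.$$

We write $F_N$ and $v_N$ for the pattern $\{i/N:1\le i\le N\}$.

Thus $f_\lambda(t)$ is the worth of the date $t$ when $\lambda$ is the price of the participation constraint. Delay lowers the mean $\lambda e^{-\kappa t}$ and raises the dispersion $\nu(t)$. For large $p$ these effects produce a narrow peak, which can be placed anywhere.

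**Proposition 1.** *Let $t^*>0$ and $\lambda=e^{-\kappa t^*}\sqrt{p/(2\kappa)}$. Then for all $t>0$,*

$$f_\lambda(t)\le3f_\lambda(t^*)\exp\Big(-\frac p2\big(e^{-\kappa t}-e^{-\kappa t^*}\big)^2\Big).$$

## 4 Analysis of the payment frequency

### 4.1 Comparison of two calendars

**Theorem 2.** *Fix $K>0$ and two patterns $\mathcal P,\mathcal Q$.*

1. *If $\mathcal P\subset\mathcal Q$, then $V(T\mathcal P)\le V(T\mathcal Q)$ for all $T,\gamma,k,R$.*
2. *If $\mathcal P\not\subset\mathcal Q$, then for every $L>0$ there are $\gamma\in(1,2)$ and $T,k,R>0$ such that*
$$V(T\mathcal P)>0\qquad\text{and}\qquad V(T\mathcal Q)<-L\,V(T\mathcal P).$$

*In particular, $V_M\ge V_N$ for all $T,\gamma,k,R$ if and only if $N$ divides $M$.*

No finite number of other dates can always compensate for one missing date. For instance, two payments can be profitable when 1001 equally spaced payments are not.

### 4.2 How much refinement is enough

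**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold.*

1. *Let $1<\gamma<2$ and $N\ge2$. There are $\kappa,r>0$ such that $v_M<v_N$ for every $M$ satisfying*
$$N<M\le\min\{cN\sqrt p,\ e^{cp}\},\qquad\operatorname{dist}(M/N,\mathbb Z)\ge\tfrac13 .$$
2. *Let $1<\gamma<2$. If $M\ge6N\sqrt p$, then $v_M>v_N$ for all $\kappa,r>0$.*
3. *For arbitrary inputs, $V_M\ge V_N$ whenever $M\ge\max\{2N,\,3pkT\}$.*

By Theorem 1, the strict inequalities in parts 1 and 2 carry over to $V$ for all small enough $T$. For each fixed $N\ge2$, they identify $\sqrt p\asymp(\gamma-1)^{-1/2}$ as the order of the critical refinement factor when $\gamma\to1$. We prove this sharpness only in the short-horizon limit. Part 3 holds at every horizon.

**Remark 2.** Here is an explicit example. Take $\gamma=301/300$, $\kappa=6\log(4/3)$, and $\lambda$ as in Proposition 1 with $t^*=1/2$. Then

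$$f_\lambda(1/3)+f_\lambda(2/3)\le3\big(e^{-2.97}+e^{-1.67}\big)f_\lambda(1/2)<f_\lambda(1/2).$$

With $r=F_2'(\lambda)$ we get $v_3\le F_3(\lambda)-\lambda r<F_2(\lambda)-\lambda r=v_2$.

### 4.3 Many equally spaced payments

Expected output is at most $KT$, and we call $KT-V$ the *shortfall*. Put $\sigma(t)^2=\int_t^Te^{-2k(s-t)}ds$ and $d_j=\sqrt j-\sqrt{j-1}$.

**Theorem 4.** *Fix arbitrary inputs $T,\gamma,k,R,K$.*

1. *As $N\to\infty$, with $\Delta=T/N$,*
$$KT-V_N\sim\begin{cases}\Delta^{\gamma-1}\big(2(\gamma-1)K^2\log N\big)^{\gamma/2}\displaystyle\int_0^T(2\sigma(t))^{-\gamma}dt,&1<\gamma<2,\\[2mm]\frac14K^2\Delta(\log N)^2,&\gamma=2,\\[2mm]\big((\gamma-2)K^2\Delta\log N\big)^{\gamma/2}\displaystyle\sum_{j\ge1}d_j^\gamma,&\gamma>2.\end{cases}$$
2. *If $\gamma\ge2$, there is $C$ such that, for all large $M$, the calendar $t_i=T\big(1-(1-i/N)^2\big)$ has value greater than $V_M$, where*
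$$N=\lceil CM/\log M\rceil\ \text{ if }\gamma=2,\qquad N=\lceil CM^{\gamma/(2\gamma-2)}\rceil\ \text{ if }\gamma>2 .$$

Part 1 confirms the conclusion of [ABEH24] asymptotically. For fixed inputs and $\delta>0$, we have $V_M>V_N$ whenever $M\ge(1+\delta)N$ and $N$ is large.

The transition arises because the agent's reserve must be paid out near the horizon at a rate of roughly $(T-t)^{-1/2}$. This rate belongs to $L^\gamma$ exactly when $\gamma<2$. The calendar in part 2 absorbs the singularity, as similar time nets do in discrete hedging [Gei02].

## A Appendix

### A.1 Proof of Theorem 1

Let $\varepsilon=T^{(p-1)/2}$. Divide time by $T$, divide $Y$ and the $\eta_i$ by $\varepsilon$, and multiply $Z$ by $\sqrt T/\varepsilon$. Then $T^{-p/2}V(T\mathcal P)$ is the value of the problem on $[0,1]$ with dates $\mathcal P=\{t_1,\dots,t_N\}$, the same objective, and

$$dY=\big(\kappa Y+\tfrac\varepsilon2Z^2\big)dt+Z\,dB\ \text{ between dates},\qquad y\ge r,\qquad|Z|\le KT^{1-p/2}.$$

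As $T\to0$ we have $\varepsilon\to0$. The bound on $Z$ tends to infinity because $p>2$. For $\lambda\ge0$ let

$$\Lambda_t=\lambda e^{-\kappa t}+\int_0^te^{-\kappa(t-s)}dB_s,$$

so that $f_\lambda(t)=c_p\mathbb E(\Lambda_t)_+^p$. We use the identity $\sup_{\eta\ge0}(x\eta-\omega\eta^\gamma)=\omega^{1-p}c_px_+^p$ for $\omega>0$.

*Step 1: the effort cost is negligible.* Let $\phi(x)=(e^{-\varepsilon x}-1+\varepsilon x)/\varepsilon$. Then $\varepsilon\phi'+\phi''=\varepsilon$. For $x\ge0$ we also have $\phi(x)\ge0$ and $0\le\phi'(x)\le\min(1,\varepsilon x)\le(\varepsilon x)^{\gamma-1}$. For any contract, Itô's formula gives

$$\frac\varepsilon2\,\mathbb E\int_0^1Z^2dt\le\sum_i\mathbb E\big[\phi(Y_{t_i-})-\phi(Y_{t_i})\big]\le\varepsilon^{\gamma-1}\sum_i\mathbb E\big[\eta_iY_{t_i-}^{\gamma-1}\big].$$

As in (2), $\|Y_{t_i-}\|_\gamma\le\sum_j\|\eta_j\|_\gamma$. Hölder's inequality then yields

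$$\frac\varepsilon2\,\mathbb E\int_0^1Z^2dt\le(N\varepsilon)^{\gamma-1}\sum_i\mathbb E\eta_i^\gamma.\tag{3}$$

*Step 2: upper bound.* For $L>0$ put

$$A_t=\sup_{s\le t}e^{\kappa s}(-L-\Lambda_s)_+,\qquad\Lambda^L_t=\Lambda_t+e^{-\kappa t}A_t\ge-L.$$

Integration by parts and $Y_1=0$ give

$$0=\lambda y+\mathbb E\int_0^1\big(Z+\tfrac\varepsilon2\Lambda^LZ^2\big)dt+\mathbb E\int_0^1e^{-\kappa t}Y\,dA-\sum_i\mathbb E\big[\Lambda^L_{t_i}\eta_i\big].$$

The $dA$ integral is non-negative, by limited liability. Let $\omega=1-L(N\varepsilon)^{\gamma-1}$, which is positive for small $T$. By (3), the payoff of the contract is at most

$$\sum_i\mathbb E\big[\Lambda^L_{t_i}\eta_i-\omega\eta_i^\gamma\big]-\lambda r\le\omega^{1-p}c_p\sum_i\mathbb E(\Lambda^L_{t_i})_+^p-\lambda r.$$

Let $T\to0$ and then $L\to\infty$. Since $A_1\to0$ in $L^p$, the upper limit of the values is at most $F_{\mathcal P}(\lambda)-\lambda r$.

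*Step 3: lower bound.* The function $F=F_{\mathcal P}$ is $C^1$, strictly convex and superlinear. Let $\lambda^*$ be the minimizer in the definition of $v$, and take $\lambda>\lambda^*$. Then

$$F'(\lambda)=\sum_ie^{-\kappa t_i}\,\mathbb E(\Lambda_{t_i}/\gamma)_+^{p-1}>r.$$

The function $h(x)=(\min(x_+,L)/\gamma)^{p-1}$ is bounded and Lipschitz. Put $H_i=h(\Lambda_{t_i})$ and

$$Y^0_t=\sum_{t_i>t}e^{-\kappa(t_i-t)}\mathbb E[H_i|\mathcal F_t],\qquad Z_t=\sum_{t_i>t}e^{-2\kappa(t_i-t)}\mathbb E[h'(\Lambda_{t_i})|\mathcal F_t].$$

By the Clark–Ocone formula, $dY^0=\kappa Y^0dt+Z\,dB$ between dates, and $Y^0$ drops by $H_i$ at $t_i$. The process $Z$ is bounded independently of $T$.

Use this $Z$ and $y=Y^0_0$. Deliver $H_i$ at $t_i$, and add $\frac\varepsilon2\int_0^1e^{\kappa(1-s)}Z_s^2ds=O(\varepsilon)$ to the last utility. Then $Y\ge Y^0\ge0$ and $Y_1=0$. For $L$ large we have $y>r$, so this is a contract for small $T$. Gaussian integration by parts gives

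$$\mathbb E\int_0^1Z\,dt=\sum_i\nu(t_i)^2\,\mathbb Eh'(\Lambda_{t_i})=\sum_i\mathbb E[\Lambda_{t_i}H_i]-\lambda y.$$

As $T\to0$ and then $L\to\infty$, the payoff tends to $F(\lambda)-\lambda F'(\lambda)$. Finally let $\lambda\downarrow\lambda^*$ and use $\lambda^*F'(\lambda^*)=\lambda^*r$. ∎

### A.2 Proof of Proposition 1

For $m\ge0$ and $\nu>0$, let $\chi(g)=p\log(m+\nu g)-g^2/2$. Its maximizer $g^*>0$ satisfies $g^*=p\nu/(m+\nu g^*)\le p/g^*$. We have $\chi''\le-1$ on the whole domain, and $\chi''\ge-1-(g^*)^2/p\ge-2$ on $[g^*,\infty)$. Integrating,

$$\frac1{2\sqrt2}\,e^{\max\chi}\le\mathbb E(m+\nu G)_+^p\le e^{\max\chi}.\tag{4}$$

Put $\bar\nu=(2\kappa)^{-1/2}$, $\rho=e^{-\kappa t}$ and $a=e^{-\kappa t^*}$. Take $m=\lambda\rho$ and $\nu=\bar\nu\sqrt{1-\rho^2}$, and substitute $m+\nu g=\bar\nu\sqrt p\,u$. Since $(u-a\rho)^2-(a-u\rho)^2=(u^2-a^2)(1-\rho^2)$,

$$\frac\chi p=\log(\bar\nu\sqrt p)+\frac{a^2}2+\log u-\frac{u^2}2-\frac{(a-u\rho)^2}{2(1-\rho^2)}.$$

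Now $\log u-u^2/2\le-\frac12-\frac12(u-1)^2$. By Cauchy–Schwarz,

$$(u-1)^2+\frac{(a-u\rho)^2}{1-\rho^2}\ge(a-\rho)^2.$$

Both are equalities when $\rho=a$ and $u=1$. Hence $\max\chi$ at $t$ is smaller than at $t^*$ by at least $p(a-\rho)^2/2$, and (4) concludes the proof. ∎

### A.3 Proof of Theorem 2

For part 1, pay zero at the extra dates. For part 2, choose $t^*\in\mathcal P\setminus\mathcal Q$ and $\mu>4(|\mathcal Q|+1+L|\mathcal P|)$. For large $p$, define

$$\kappa=\frac{\log p}{2t^*},\qquad\bar\nu=(2\kappa)^{-1/2},\qquad n_p=\|G_+\|_p,\qquad\Gamma=c_p(\bar\nu n_p)^p,\qquad r=\frac\Gamma{2\bar\nu}.$$

*The pattern $\mathcal P$.* Since $e^{-\kappa t^*}=p^{-1/2}$, we have $f_0(t^*)=(1-1/p)^{p/2}\Gamma\ge\Gamma/2$. Cauchy–Schwarz and the identity $\mathbb EG_+^{p+1}=p\,\mathbb EG_+^{p-1}$ give $\mathbb EG_+^p\le\sqrt p\,\mathbb EG_+^{p-1}$. Therefore

$$\partial_\lambda f_\lambda(t^*)\big|_{\lambda=0}=f_0(t^*)\,\frac{\sqrt p\,\mathbb EG_+^{p-1}}{\nu(t^*)\,\mathbb EG_+^p}\ge r.$$

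By convexity, $f_\lambda(t^*)\ge\Gamma/2+\lambda r$ for all $\lambda\ge0$. Hence

$$\Gamma/2\le v(\mathcal P)\le F_{\mathcal P}(0)\le|\mathcal P|\,\Gamma.$$

*The pattern $\mathcal Q$.* Take $\lambda=\mu\bar\nu n_p/\sqrt p$. Stirling's formula gives $n_p\sim\sqrt{p/e}$, so $\lambda r\ge\mu\Gamma/4$ for large $p$. Put $x(t)=\sqrt p\,e^{-\kappa t}=p^{(1-t/t^*)/2}$. By Minkowski's inequality and $\sqrt{1-\rho^2}\le1-\rho^2/2$,

$$f_\lambda(t)\le\Gamma\Big(1+\frac{\mu x(t)-x(t)^2/2}p\Big)^p\le\Gamma e^{\mu x(t)-x(t)^2/2}.$$

For each $t\ne t^*$, the number $x(t)$ tends to $0$ or to $\infty$ as $p\to\infty$. So for large $p$,

$$v(\mathcal Q)\le\Gamma\big(|\mathcal Q|+1-\mu/4\big)<-L\,v(\mathcal P).$$

Fix such a $p>2$ and apply Theorem 1. The last assertion follows because the $N$-grid is contained in the $M$-grid exactly when $N$ divides $M$. ∎

### A.4 Proof of Theorem 3

*Part 1.* Take $t^*=1/N$, $\kappa=N$, $\lambda$ as in Proposition 1, and $r=F_N'(\lambda)$. Then $v_N=F_N(\lambda)-\lambda r$.

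For $u>0$ we have $|e^{-u}-e^{-1}|\ge e^{-2}\min(1,|u-1|)$. On each side of $M/N$, the successive integers lie at distances at least $\frac13,\frac43,\frac73,\dots$ from it. Proposition 1 therefore gives

$$\frac{F_M(\lambda)}{f_\lambda(t^*)}\le6\sum_{n\ge0}\exp\Big(-\frac{(n+1/3)^2}{2e^4c^2}\Big)+3\exp\Big(cp-\frac p{2e^4}\Big).$$

The assumptions on $M$ force $p>c^{-2}$, so the right side is less than 1 if $c$ is small. Then $F_M(\lambda)<F_N(\lambda)$, and $v_M\le F_M(\lambda)-\lambda r<v_N$.

*Part 2.* Fix $\lambda\ge0$ and $t=i/N<1$. Let $H\ge0$ be proportional to $(\lambda e^{-\kappa t}+\nu(t)G)_+^{p-1}$, with $\|H\|_\gamma=1$. Define

$$\psi(u)=\lambda e^{-\kappa u}\,\mathbb EH+\nu(u)\,\mathbb E[GH].$$

By Hölder's inequality, $f_\lambda(u)\ge c_p\psi(u)^p$, with equality at $u=t$. Also $\mathbb E[GH]\ge0$, because $H$ is non-decreasing in $G$. Direct differentiation gives

$$\frac{\nu'}\nu=\frac\kappa{e^{2\kappa u}-1}\le\frac1{2u},\qquad-\frac{\nu''}\nu=\frac{2\kappa^2}{e^{2\kappa u}-1}+\Big(\frac{\nu'}\nu\Big)^2\le\frac5{4u^2}.$$

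Thus $\nu$ increases and $\nu(u)/u^2$ decreases, so $\psi''(u)\ge-5\psi(t)/t^2$ for $u\ge t/2$.

Let $I_i$ be the closed interval of length $1/(3N\sqrt p)$ with endpoint $t$, on a side where $\psi'(t)(u-t)\ge0$. For $u\in I_i$, Taylor's formula and Bernoulli's inequality give

$$f_\lambda(u)\ge\Big(1-\frac5{18p}\Big)^pf_\lambda(t)>\frac12f_\lambda(t).$$

The intervals $I_i$ are disjoint subsets of $(0,1)$, and each contains at least two points of the $M$-grid. The date 1 belongs to both grids. Hence $F_M(\lambda)>F_N(\lambda)$ for every $\lambda$; for $N=1$ this follows from $f_\lambda>0$. Evaluating at the minimizer for $M$ gives $v_M>v_N$.

*Part 3.* Take a contract for the $N$-grid and keep $y$, $Z$ and $\eta_N$. For $i<N$, replace $\eta_i$ by the utility $\frac12e^{k(s-t_i)}\eta_i$ at each of the first two dates $s\ge t_i$ of the $M$-grid. These dates lie in $[t_i,t_i+2T/M)\subset[t_i,t_{i+1})$.

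The process $Y$ can only increase, and $Y_T$ remains zero. The cost of $\eta_i$ is multiplied by at most $2^{1-\gamma}e^{2\gamma kT/M}$, which is at most 1 when $M\ge3pkT$. ∎

### A.5 Proof of Theorem 4

Put $b(t)=e^{-kt}\sigma(t)$ and $q=1/(2\sigma)$. Then

$$b(t)^2=\int_t^Te^{-2ks}ds,\qquad b(t)=\int_t^Te^{-ks}q(s)\,ds,\qquad e^{-k(T-t)}\le\frac{\sigma(t)}{\sqrt{T-t}}\le1.$$

The shortfall of a contract is $\mathbb E[\int_0^T(K-Z)dt+\sum_i\eta_i^\gamma]$. Constants $C$ depend only on the inputs and on $\delta$.

**Lemma 1.** *If a contract has shortfall at most $\epsilon$, then for all $t<T$,*

$$\sum_{t_i>t}e^{-kt_i}\,\mathbb E\eta_i\ge Kb(t)\Big(\sqrt{2\log_+\tfrac{T-t}\epsilon}-C\Big).$$

*Proof.* Let $Q=\int_t^Te^{-k(s-t)}(K-Z_s)dB_s$, and write $\int_t^Te^{-k(s-t)}dB_s=\sigma(t)G$. Since $(K-Z)^2\le2K(K-Z)$, we have $\mathbb EQ^2\le2K\epsilon$. By (1) and $Y_T=0$,

$$Q\le Y_t+\tfrac12K^2(T-t)+K\sigma(t)G.$$

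Put $x=\big(\mathbb EY_t+\frac12K^2(T-t)\big)/(K\sigma(t))$. As $G$ is independent of $Y_t$, Jensen's inequality gives

$$2K\epsilon\ge K^2\sigma(t)^2\,\mathbb E(-G-x)_+^2\ge K^2\sigma(t)^2(2\pi)^{-1/2}e^{-(x+2)^2/2}.$$

Hence $x\ge\sqrt{2\log_+((T-t)/\epsilon)}-C$. The ratio $(T-t)/\sigma(t)$ is bounded, so (2) proves the lemma. ∎

**Lemma 2.** *Let $\delta\in(0,1)$, and let $\ell:[0,T]\to[\ell_*,\infty)$ be non-increasing, with $\ell_*>0$. For a calendar $\mathcal T$, put $\beta_i=Kb(t_i)\ell(t_i)$. If $\beta_0\ge R$, then*

$$KT-V(\mathcal T)\le(1+\delta)^\gamma\Big(1+\frac C{\ell_*}\Big)^\gamma\sum_ie^{\gamma kt_i}(\beta_{i-1}-\beta_i)^\gamma+C\int_0^Te^{-(1-\delta)\ell(t)^2/2}dt.$$

*Proof.* Write $U_t=e^{-kt}Y_t$ and start from $y=\beta_0$. Take $Z=K$ until the first time $\theta\le T$ at which $U$ reaches zero, and $Z=0$ afterwards. At $t_i$, deliver

$$e^{-kt_i}\eta_i=\min\big\{\pi_iU_{t_i-},\ (U_{t_i-}-\beta_i)_+\big\},\qquad\pi_i=1-(\beta_i/\beta_{i-1})^{1+\delta}.$$

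Since $\beta_N=0$, we have $Y_T=0$. Any positive payment leaves $U_{t_i}\ge\beta_i$.

*Payments.* Define

$$S_i=\sum_{m\le i}\beta_{m-1}^{-1-\delta}\int_{t_{m-1}}^{t_m}e^{-ks}\big(Z\,dB+\tfrac12Z^2ds\big),\qquad X_i=\beta_{i-1}^{-1-\delta}U_{t_i-}.$$

The payment rule gives $X_{i+1}\le\max\{X_i,\beta_i^{-\delta}\}+S_{i+1}-S_i$. By induction, $X_i\le\max_{0\le j<i}\{\beta_j^{-\delta}+S_i-S_j\}$. Hence

$$U_{t_i-}/\beta_{i-1}\le1+2\beta_{i-1}^\delta\max_{j\le i}|S_j|.$$

Write $b_m=b(t_m)$. The martingale part of $(\beta_{i-1}^\delta S_j)_{j\le i}$ is sampled from a continuous martingale whose quadratic variation is at most

$$\ell_*^{-2}\,b_{i-1}^{2\delta}\sum_{m\le i}\frac{b_{m-1}^2-b_m^2}{b_{m-1}^{2+2\delta}}\le\Big(1+\frac1\delta\Big)\ell_*^{-2}.$$

Here the terms with $m<i$ are compared with $\int_{b_{i-1}^2}^\infty x^{-1-\delta}dx$. The drift part is at most $\frac K{2\ell_*}\int_0^Tds/b(s)\le C/\ell_*$.

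By the Burkholder–Davis–Gundy inequality, $\|U_{t_i-}\|_\gamma\le(1+C/\ell_*)\beta_{i-1}$. Since $\pi_i\le(1+\delta)(1-\beta_i/\beta_{i-1})$, the expected payments are bounded by the first term in the statement.

*Lost output.* This equals $K\,\mathbb E(T-\theta)$. On $\{\theta<T\}$, let $j$ be the last index with $t_j<\theta$ and $U_{t_j}\ge\beta_j$. Nothing is paid in $(t_j,\theta)$. So the martingale $K\int e^{-ks}dB$ falls by at least $\beta_j$ between $t_j$ and $\theta$.

Define $s_n$ by $b(s_n)^2=(1-\delta)^nb(0)^2$. If $t_j\in[s_n,s_{n+1})$, this martingale has a drawdown of at least $Kb(s_{n+1})\ell(s_{n+1})$ on $[s_n,T]$. By Lévy's theorem on the running maximum, such a drawdown has probability at most $2e^{-(1-\delta)\ell(s_{n+1})^2/2}$. On the same event,

$$T-\theta\le T-s_n\le Cb(s_n)^2\le C(s_{n+2}-s_{n+1}).$$

Summing over $n$ and using the monotonicity of $\ell$ gives the second term. ∎

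**Upper bounds in part 1.** In each case we apply Lemma 2, let $N\to\infty$, and then let $\delta\to0$. We always have $\ell_*\to\infty$, so $\beta_0\ge R$ for large $N$.

For $\gamma<2$, take the constant $\ell^2=2(\gamma-1)\log N/(1-\delta)$. The integral term is $O(N^{1-\gamma})$. By Jensen's inequality, the sum is at most $e^{\gamma k\Delta}(K\ell)^\gamma\Delta^{\gamma-1}\int_0^Tq^\gamma dt$.

For $\gamma\ge2$, take

$$\ell(t)^2=\frac2{1-\delta}\log\frac{\max(T-t,\Delta)}{\Delta^{\gamma/2+\delta}}.$$

The integral term is $O(\Delta^{\gamma/2+\delta}\log N)$. For $j\ge1$, the values $\ell_j=\ell(T-j\Delta)$ satisfy

$$(1-\delta)\ell_j^2=2\log j+(\gamma-2+2\delta)\log(1/\Delta).$$

We have $\ell_0=\ell_1$, and $\ell_j-\ell_{j-1}\le C/(j\ell_*)$ for $j\ge2$. So, for $t_{i-1}=T-j\Delta$ and uniformly in $j$,

$$\begin{aligned}e^{kt_i}(\beta_{i-1}-\beta_i)&=K\ell_je^{kt_i}\big(b(t_{i-1})-b(t_i)\big)+K\sigma(t_i)(\ell_j-\ell_{j-1})\\&\le(1+o(1))\,Ke^{kj\Delta}\ell_j\sqrt\Delta\,d_j.\end{aligned}$$

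If $\gamma>2$, then $\sum d_j^\gamma<\infty$, and dominated convergence gives the claimed bound. If $\gamma=2$, use $d_j^2=1/(4j)+O(j^{-2})$ and $e^{2kj\Delta}=1+O(j/N)$ to obtain

$$\sum_{j\le N}e^{2kj\Delta}\ell_j^2d_j^2=\frac{1+2\delta}{4(1-\delta)}(\log N)^2+O(\log N).$$

**Lower bounds in part 1.** It suffices to treat contracts whose shortfall is at most twice the claimed expression. We take this as $\epsilon$ in Lemma 1. Put $u_i=\mathbb E\eta_i$. By Jensen's inequality, the shortfall is at least $\sum u_i^\gamma$.

*Case $\gamma<2$.* Let $g_n=\min(n,e^{kt}q^{\gamma-1})$. This function is non-decreasing and constant near $T$. Hence $g_n(t)=m([0,t))$ for $t>0$, where $m$ is a finite measure with compact support in $[0,T)$. Integrating Lemma 1 against $m$ gives

$$\sum_ie^{-kt_i}g_n(t_i)\,u_i\ge(1-o(1))K\sqrt{2(\gamma-1)\log N}\int_0^Te^{-kt}g_nq\,dt.$$

Apply Hölder's inequality to the left side, using $\sum_i(e^{-kt_i}g_n(t_i))^p\sim\Delta^{-1}\int_0^T(e^{-kt}g_n)^pdt$. As $n\to\infty$, both integrals tend to $\int_0^Tq^\gamma dt$, which gives the bound.

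For the other two cases, let $w_j=u_{N+1-j}$ and $W_j=w_1+\dots+w_j$. Lemma 1 gives

$$W_j\ge K\sigma(T-j\Delta)\Big(\sqrt{2\log_+(j\Delta/\epsilon)}-C\Big).\tag{5}$$

*Case $\gamma>2$.* Put $A_N=K\sqrt{(\gamma-2)\Delta\log N}$. For each fixed $j$, (5) gives $W_j\ge(1-o(1))A_N\sqrt j$. Since $d_j$ decreases, summation by parts yields, for fixed $J$,

$$\sum_{j\le J}d_j^{\gamma-1}w_j\ge(1-o(1))A_N\sum_{j\le J}d_j^\gamma.$$

By Hölder's inequality, $\sum w_j^\gamma\ge(1-o(1))A_N^\gamma\sum_{j\le J}d_j^\gamma$. Let $J\to\infty$.

*Case $\gamma=2$.* Fix $\delta\in(0,1/2)$, and put $J_0=\lceil N^\delta\rceil$ and $J_1=\lfloor N^{1-\delta}\rfloor$. Uniformly for $J_0\le j\le J_1$, (5) gives $W_j\ge(1-o(1))K\sqrt{2\Delta j\log j}$.

Set $a_j=\sqrt{(\log j)/j}$ on this range, $a_j=a_{J_0}$ below it, and $a_j=0$ above it. These weights are non-increasing, and $a_j-a_{j+1}\sim a_j/(2j)$ for $J_0\le j<J_1$. With $\Sigma=(\frac12-\delta)(\log N)^2$, we obtain

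$$\sum_ja_j^2\sim\Sigma,\qquad\sum_ja_jw_j=\sum_j(a_j-a_{j+1})W_j\ge(1-o(1))K\sqrt{2\Delta}\,\frac\Sigma2.$$

Cauchy–Schwarz gives $\sum w_j^2\ge(1-o(1))K^2\Delta\Sigma/2$. Let $\delta\to0$.

**Part 2.** For the stated calendar, $\sqrt{T-t_{i-1}}-\sqrt{T-t_i}=\sqrt T/N$, so $b(t_{i-1})-b(t_i)\le C/N$. Apply Lemma 2 with $\delta=1/2$ and the constant $\ell^2=4(\gamma-1)\log N$. The shortfall is then $O(N^{1-\gamma}(\log N)^{\gamma/2})$. If the constant in the choice of $N$ is large, part 1 shows that this is smaller than $KT-V_M$ for all large $M$. ∎
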